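# A Short Convergence Proof for L-BFGS-B on the GPU

Claude

*Autonomous unpublished manuscript*

## Abstract

Laue, Blacher, and Giesen introduced a GPU-friendly variant of L-BFGS-B. Their main theorem says that it converges for every objective that is bounded below and has a Lipschitz gradient. Their proof rests on uniform eigenvalue bounds for the Hessian approximations. Here, we prove the theorem under the same hypotheses without any matrix estimate. Their pseudo-code leaves the line search open, and we use Armijo backtracking that may give up and return a zero step. This choice matters: we show that the theorem is false for backtracking that never gives up.

## 1 Introduction

L-BFGS-B [4] is a standard method for minimizing a smooth function over a box. Its Cauchy point computation is sequential, so Laue, Blacher, and Giesen [7] replaced it by a coordinate-wise rule that suits the GPU. Theorem 1 of [7] asserts that the new method converges to a feasible stationary point. As the proof there makes precise, this means that after finitely many iterations the gradient on the free variables is below the tolerance. That proof confines the eigenvalues of all Hessian approximations to an interval $[c,C]$ with $c>0$, by appeal to [12], and then analyzes three different step lengths.

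The eigenvalue bounds are the deepest ingredient of the argument, and they do not follow from its hypotheses. The analysis in [12] assumes strong convexity, whereas the algorithm only tests $\langle s,y\rangle>\varepsilon\|y\|^2$ for a step $s$ and a gradient difference $y$. For instance, in one variable the pair $(s,ts)$ with $s\ne0$ passes this test for arbitrarily small $t>0$, and it yields the Hessian approximation $t$.

We replace the eigenvalue bounds by one observation. A zero step produces a pair that fails the test. So if the method stands still for as many iterations as it stores pairs, its next direction is the negative gradient on the free variables, along which it makes progress.

**Contributions.**

1. We give a short proof of the convergence theorem for the unchanged pseudo-code of [7], with no additional assumption on the objective. Our line search needs no problem constants (Theorem 1).
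2. If the eigenvalue bounds used in [7] are granted, the same estimate settles plain backtracking in a few lines (Proposition 3).
3. If they are not granted, plain backtracking can converge to a non-stationary point, for every memory size (Proposition 4). That reading of the theorem therefore has no proof. The counterexample is not used in the convergence proofs.

## 2 State of the Art

We know of no analysis of this algorithm other than [7]. Analyses of related L-BFGS methods usually bound the spectrum of the Hessian approximations. Liu and Nocedal [9] and Mokhtari and Ribeiro [12] do so through traces and determinants, for strongly convex objectives. For non-convex objectives, Berahas, Nocedal, and Takáč [2] and Mannel [11] use cautious updates in the sense of Li and Fukushima [8]. Cautious updates keep $\langle s,y\rangle/\|s\|^2$ from being too small, which the test in [7] does not do.

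Our proof is closer to two other classical ideas. The original L-BFGS-B code [15] discards its memory when a line search fails. The spacer step principle [3] says that occasional gradient steps suffice for the convergence of a descent method. Our point is that in the method of [7], zero steps produce such restarts by themselves. The backtracking estimate that we use is standard [14]. The sign and feasibility arguments for the second branch of Algorithm 2 are taken from [7].

Failures of BFGS-type methods are also known. Dai [5] and Diao [6] give smooth examples for Wolfe line searches, and Asl and Overton [1] give a non-smooth one for scaled L-BFGS with memory one. Diao's example satisfies our hypotheses on the objective, but its pairs eventually fail the test above. Like [5, 6], we construct the iterates first and the function afterwards. We correct its gradients by small bumps, a device also used in [10].

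## 3 Algorithm

The task is to minimize $f\colon\mathbb R^n\to\mathbb R$ subject to $l\le x\le u$, where bounds may be infinite.

**Notation.** Upper indices on vectors count iterations, and $g^k=\nabla f(x^k)$. We write $v[S]$ for the restriction of $v$ to the coordinates in $S$, and $\|\cdot\|$ for the Euclidean norm. The parameters are a memory size $m\ge1$, tolerances $\varepsilon,\delta>0$, and line search constants $\sigma,\beta\in(0,1)$ and $\tau>0$. The setting of [7] is $\delta=\varepsilon$.

A variable $i$ is *fixed* in iteration $k$ if

$$
\big(x^k_i\le l_i+\varepsilon\ \text{ and }\ g^k_i\ge0\big)\quad\text{or}\quad\big(x^k_i\ge u_i-\varepsilon\ \text{ and }\ g^k_i\le0\big).\tag{1}
$$

The remaining variables are *free* and form the set $S^k$.

> **Algorithm 1** (the method of [7]). Start from a feasible $x^0$. For $k=0,1,\dots$:
>
> 1. Stop if $\|g^k[S^k]\|<\delta$.
> 2. Let $d^k[S^k]=-H^kg^k[S^k]$, and let $d^k$ be zero on the fixed variables.
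> 3. Compute $p^k$ from $(x^k,g^k,d^k)$ by Algorithm 2.
> 4. Let $x^{k+1}=x^k+\alpha^kp^k$, with $\alpha^k$ from the line search.
> 5. Store $s^k=x^{k+1}-x^k$ and $y^k=g^{k+1}-g^k$.

> **Algorithm 2** (projectDirection [7]). Given $(x,g,d)$:
>
> 1. Let $x+p$ be the projection of $x+d$ onto the box. Return $p$ if $-\langle g,p\rangle\ge\varepsilon\|p\|^2$ and $\|p\|^2\ge\varepsilon$.
> 2. Otherwise return $d$, after zeroing each coordinate with $d_i<0$ and $x_i\le l_i+\varepsilon$, or with $d_i>0$ and $x_i\ge u_i-\varepsilon$.

Here $H^k$ is the inverse Hessian approximation applied by the two-loop recursion of [7], which is recalled in the appendix. It is built from those pairs of the last $m$ iterations that pass the test

$$
\langle s^i[S^k],y^i[S^k]\rangle>\varepsilon\|y^i\|^2.\tag{2}
$$

Theorem 1 uses only one property of this matrix: *if no pair passes, then $H^k=I$.*

The pseudo-code in [7] does not fix the line search. The text there mentions Armijo backtracking, while the proof selects step lengths such as $\varepsilon/L$ and $c/L$. We backtrack, but give up once the predicted decrease is below the cutoff $\tau_k=\tau/(k+1)$.

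> **Algorithm 3** (line search). Let $D=-\langle g^k,p^k\rangle$.
>
> 1. Let $\alpha$ be the largest number in $[0,1]$ for which $x^k+\alpha p^k$ is feasible.
> 2. While $\alpha D\ge\tau_k$: return $\alpha$ if $f(x^k+\alpha p^k)\le f(x^k)-\sigma\alpha D$, and otherwise replace $\alpha$ by $\beta\alpha$.
> 3. Return $0$.

By construction, all iterates are feasible, and iteration $k$ either takes a zero step or lowers $f$ by at least $\sigma\tau_k$.

**Theorem 1.** *Suppose that $f$ is bounded below and has an $L$-Lipschitz gradient. Then Algorithm 1, with the line search of Algorithm 3, stops after finitely many iterations. Its last iterate is feasible and stationary in the sense that $\|g^k[S^k]\|<\delta$.*

*Proof.* Fix $0<\eta\le\min\{\delta,\varepsilon,\varepsilon^{3/2}\}$ and let $\kappa=\min\{1,2(1-\sigma)/L\}$. In iteration $k$, call a vector $v$ *steep* if

$$-\langle g^k,v\rangle\ge\eta\max\{\eta,\|v\|\}.$$

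We first show that

$$
d^k\text{ steep and }\tau_k\le\beta\kappa\eta^2\quad\Longrightarrow\quad f(x^{k+1})\le f(x^k)-\sigma\beta\kappa\eta^2.\tag{3}
$$

We drop the index $k$ while doing so.

*The vector $p$ is steep.* In the first branch of Algorithm 2 we have $D\ge\varepsilon\|p\|^2\ge\max\{\varepsilon^2,\varepsilon^{3/2}\|p\|\}$. In the second branch, a zeroed coordinate has $d_i\neq0$ and is therefore free. By (1), $g_i$ then has the same sign as $d_i$. So zeroing it increases $-\langle g,d\rangle$ and decreases $\|d\|$, which preserves steepness.

*The line search succeeds.* Let $\alpha_*=\kappa\eta/\max\{\eta,\|p\|\}$ and $0\le\alpha\le\alpha_*$. Then $\alpha\le1$ and $\alpha\|p\|\le\kappa\eta\le\varepsilon$. Hence $x+\alpha p$ is feasible: in the first branch by convexity, and in the second because each moving coordinate is more than $\varepsilon$ away from the bound it approaches. The standard inequality $f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac L2\|h\|^2$ [13, Lemma 1.2.3] gives

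$$
f(x+\alpha p)-f(x)\le-\alpha D+\tfrac{L\kappa}2\,\alpha\,\eta\|p\|\le-\sigma\alpha D,
$$

since $\eta\|p\|\le D$. Thus backtracking starts at or above $\alpha_*$ and never goes below $\beta\alpha_*$. Every trial value then has $\alpha D\ge\beta\alpha_*D\ge\beta\kappa\eta^2\ge\tau_k$. So the search does not give up, and (3) follows.

*Zero steps clear the memory.* Suppose that the algorithm never stops, and let $k\ge m$ be so large that $\tau_k\le\beta\kappa\eta^2$. If iterations $k-m,\dots,k-1$ all take zero steps, their pairs are zero and fail (2). Then $H^k=I$, so $-\langle g^k,d^k\rangle=\|d^k\|^2$ and $\|d^k\|\ge\delta\ge\eta$. Hence $d^k$ is steep, and step $k$ is non-zero by (3).

In every case, then, one of the steps $k-m,\dots,k$ is non-zero. As the cutoffs decrease,

$$
f(x^{k+1})\le f(x^{k-m})-\frac{\sigma\tau}{k+1}.
$$

Sum this over all large $k$ for which $m+1$ divides $k+1$. The harmonic series diverges, so $f$ is unbounded below, a contradiction. ∎

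**Corollary 2.** *If $f$ is also convex, the last iterate $x$ is globally optimal up to the tolerances: every feasible $z$ satisfies $f(x)-f(z)\le\delta\|x-z\|+\varepsilon\|\nabla f(x)\|_1$.*

*Proof.* With $g=\nabla f(x)$, convexity gives $f(x)-f(z)\le\sum_i g_i(x_i-z_i)$. The free variables contribute at most $\delta\|x-z\|$. By (1), each fixed variable contributes at most $\varepsilon|g_i|$. ∎

No line search can remove the tolerances from these statements. For $f=\sin$ on $[0,1]$, $\varepsilon<1$, and $x^0=\varepsilon/2$, the only variable is fixed. The method never moves, although $x^0$ is not exactly stationary.

If $L$ is known, one can use the constant cutoff $\tau_k=\beta\kappa\eta^2$. The same proof then bounds the number of iterations by

$$(m+1)\Big(1+\frac{f(x^0)-\inf f}{\sigma\beta\kappa\eta^2}\Big).$$

For $\delta=\varepsilon\le1$ and $\eta=\varepsilon^{3/2}$, this is $O(\varepsilon^{-3})$.

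## 4 Plain Backtracking

By *plain backtracking* we mean Algorithm 3 with $\tau_k=0$. Estimate (3) holds for this choice too. It yields convergence whenever the eigenvalue bounds invoked in [7] are true.

**Proposition 3.** *Let $f$ be as in Theorem 1, and suppose that the eigenvalues of all matrices $(H^k)^{-1}$ lie in $[c,C]$, where $0<c\le C<\infty$. Then the conclusion of Theorem 1 also holds for plain backtracking.*

*Proof.* Until the algorithm stops, $\|d^k\|\ge\delta/C$ and $-\langle g^k,d^k\rangle\ge c\|d^k\|^2$. So every $d^k$ is steep if we also require $\eta\le\min\{1,c\}\,\delta/C$. By (3), each iteration lowers $f$ by at least a fixed positive amount, which can happen only finitely often. ∎

The extra hypothesis cannot be dropped, even without box constraints. The appendix proves the following.

**Proposition 4.** *Let $m\ge1$, $\varepsilon>0$, $0<\delta\le1$, and $\sigma,\beta\in(0,1)$. There are a function $f\colon\mathbb R^2\to\mathbb R$, bounded below and with Lipschitz gradient, and a starting point with the following property. With all bounds infinite and plain backtracking, Algorithm 1 never stops, every pair passes (2), and the iterates converge to a point at which $\|\nabla f\|>1$.*

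## 5 Conclusion

Convergence of the method of [7] follows from one backtracking estimate and the fact that zero steps clear the memory. No spectral information is needed, provided that the line search may give up. If it may not, the method can stall at a non-stationary point.

## Appendix

We recall the matrix $H^k$ and then prove Proposition 4. Since powers now occur, iterations are counted by lower indices.

### A. The Two-loop Recursion in Matrix Form

Let $\rho_i=\langle s_i[S_k],y_i[S_k]\rangle$. Put $\gamma=\rho_{k-1}/\|y_{k-1}\|^2$ if pair $k-1$ exists and passes (2), and $\gamma=1$ otherwise. Start from $H=\gamma I$. For $i=\max\{0,k-m\},\dots,k-1$, skip pair $i$ if it fails (2), and otherwise update

$$
H\leftarrow V_i^\top HV_i+\frac{s_is_i^\top}{\rho_i},\qquad V_i=I-\frac{y_is_i^\top}{\rho_i},\tag{4}
$$

with all vectors restricted to $S_k$. The result is $H_k$.

### B. Proof of Proposition 4

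Without bounds, both variables are free, $p_k=d_k=-H_kg_k$, and the trial step lengths are $1,\beta,\beta^2,\dots$

Choose $q$ with $1-16^{1-m}/70<q<1$ such that none of the numbers

$$r_j=1-(1-q)\beta^{-j},\qquad j\ge1,$$

is zero or an integer power of $q$. The last condition excludes only countably many $q$.

**Steps and gradients.** Let $T=\{1\}\times[-2,2]$. We construct vectors $g_k$ and $v_k\in T$, and we write

$$s_k=q^kv_k,\qquad y_k=g_{k+1}-g_k,\qquad a_k=-\langle g_k,v_k\rangle.$$

Start with $g_0=(-1,1)$ and $v_0=(1,-1)$, so that $s_0=d_0$ and $a_0=2$. Let $w_k$ be the midpoint of $v_k$ and the point of $T$ that is orthogonal to $g_k$. Thus $-\langle g_k,w_k\rangle=a_k/2$. We arrange that for every $k$:

- (a) $y_k\perp w_k$, $\ \rho_k>\varepsilon\|y_k\|^2$, and $\|y_k\|\le(1-\sigma)(1-q)a_k/8$;
- (b) $v_{k+1}=(1-\theta_k)v_k+\theta_kw_k$ with $0\le\theta_k\le3/4$, and $0<a_{k+1}\le qa_k$;
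- (c) $s_{k+1}=\beta^Jd_{k+1}$ for some integer $J\ge0$ depending on $k$.

Assume this for all indices below $k$. Then $\|g_k-g_0\|\le1/4$, so $w_k$ exists. Since $a_k>0$, the vectors $v_k$ and $w_k$ are distinct points of $T$ and form a basis. Let $e$ be the unit vector with $e\perp w_k$ and $\omega=\langle e,v_k\rangle>0$. Set $y_k=te$. Then (a) holds for all small $t>0$, and $V_k$ does not depend on $t$.

Write $v^\perp$ for $v$ rotated by a right angle. For $i\le k$, the matrix $V_i$ fixes $v_i^\perp$ and annihilates $w_i^\perp$. Hence

$$
V_k=\pm\frac{v_k^\perp w_k^\top}{\omega\|w_k\|},\qquad V_iv_{i+1}^\perp=(1-\theta_i)v_i^\perp\quad(i<k).
$$

Let $i_0=\max\{0,k+1-m\}$ and $W=V_{i_0}\cdots V_k$. By (4), $H_{k+1}$ equals $\gamma W^\top W+s_ks_k^\top/\rho_k$ plus terms independent of $t$. Here $\gamma=q^k\omega/t$ and $\rho_k=tq^k\omega$. Therefore, as $t\to0$,

$$
tH_{k+1}\to\frac{q^k}{\omega}\big(v_kv_k^\top+\lambda w_kw_k^\top\big),\qquad
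\lambda=\frac{\|v_{i_0}\|^2}{\|w_k\|^2}\prod_{i=i_0}^{k-1}(1-\theta_i)^2.
$$

Squared norms on $T$ lie in $[1,5]$, so $16^{1-m}/5\le\lambda\le5$. Since $g_{k+1}\to g_k$, we get

$$
td_{k+1}\to\frac{q^ka_k}{\omega}\Big(v_k+\frac\lambda2w_k\Big).
$$

Define $v_{k+1}$ as $d_{k+1}$ divided by its first coordinate. It has the form $(1-\theta_k)v_k+\theta_kw_k$, and

$$
\theta_k\to\theta=\frac{\lambda}{2+\lambda}\in\Big[\frac{16^{1-m}}{35},\frac57\Big],\qquad
\frac{a_{k+1}}{a_k}\to1-\frac\theta2\in(0,q).
$$

So (b) holds for all small $t$, and then $v_{k+1}\in T$. The first coordinate of $d_{k+1}$ is continuous in $t$ and tends to $+\infty$. It therefore takes a value of the form $q^{k+1}\beta^{-J}$ at arbitrarily small $t$. Such a $t$ gives (c) and completes the induction.

By (a) and (b), $a_k\le2q^k$, and $g_k$ tends to a limit $g_*$ with

$$\|g_k-g_*\|\le(1-\sigma)a_k/8\le q^k/4.$$

All $g_k$ and $g_*$ lie within $1/4$ of $g_0$, so their norms exceed $1$. As $\|v_k\|<3$, we also have

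$$
0<-\sigma\langle g_k,s_k\rangle\le-\langle g_*,s_k\rangle\le4q^{2k}.\tag{5}
$$

**The function.** Put $x_k=-\sum_{i\ge k}s_i$, so that $x_{k+1}=x_k+s_k$ and $x_k\to0$. Let $r(x)$ be $-(1-q)$ times the first coordinate of $x$. Then

$$r(x_k)=q^k,\qquad r(x_k+\beta^{-j}s_k)=q^kr_j.$$

Define $\varphi(z)=z^2\sin^2(\pi\log_qz)$ for $z>0$, and $\varphi(z)=z^2$ for $z\le0$. This function is $C^1$, and its second derivative is bounded on $z\ne0$, so $\varphi'$ is Lipschitz. Moreover,

$$\varphi(q^kz)=q^{2k}\varphi(z),\qquad\varphi(q^k)=\varphi'(q^k)=0.$$

By the choice of $q$, every $\varphi(r_j)$ is positive. For large $j$, it equals $r_j^2$ and grows like $\beta^{-2j}$. So there is a $K>0$ with

$$
K\varphi(r_j)\ge r_j^2+4\beta^{-j}\qquad\text{for all }j\ge1.\tag{6}
$$

Take a smooth $\chi\colon\mathbb R^2\to[0,1]$ that is supported in the unit disc and has $\chi(0)=1$. Let

$$
b(x)=\sum_{k\ge0}\langle g_k-g_*,x-x_k\rangle\,\chi\big(3q^{-k}(x-x_k)\big).
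$$

The $k$-th summand is supported in the disc of radius $q^k/3$ about $x_k$. These discs are disjoint, because every later center is at least $q^k$ away from $x_k$. The summands have gradients of size $O(q^k)$ and uniformly bounded Hessians. Hence the partial sums converge in $C^1$, and their gradients share a Lipschitz constant. So $b$ is bounded, $\nabla b$ is Lipschitz, $b(x_k)=0$, and $\nabla b(x_k)=g_k-g_*$. On the $k$-th disc, $|b|\le q^{2k}/12$ and $r\ge2q^k/3$. Thus $|b|\le r^2$ everywhere.

Finally, set

$$
f(x)=\langle g_*,x\rangle+\big(\min\{0,\langle g_*,x\rangle\}\big)^2+K\varphi(r(x))+b(x).
$$

The gradient of $f$ is Lipschitz. The first two terms add up to at least $-1/4$, so $f$ is bounded below. By (5), $\langle g_*,x_k\rangle>0$. Hence $f(x_k)=\langle g_*,x_k\rangle$ and $\nabla f(x_k)=g_k$.

**The run.** Suppose that the algorithm has produced $x_0,\dots,x_k$. Its direction is then $d_k$. By (c), or by $s_0=d_0$ if $k=0$, the point $x_{k+1}$ is among its trial points. By (5), this point satisfies the Armijo condition. Each earlier trial point has the form $x_k+\beta^{-j}s_k$ with $j\ge1$. It is rejected, because (5) and (6) give

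$$
f(x_k+\beta^{-j}s_k)-f(x_k)\ge q^{2k}\big(-4\beta^{-j}+K\varphi(r_j)-r_j^2\big)\ge0.
$$

So the algorithm generates exactly the sequence $(x_k)$. It never stops, since $\|g_k\|>1\ge\delta$, and every pair passes (2) by (a). The iterates converge to $0$, where $\|\nabla f(0)\|=\|g_*\|>1$. ∎
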